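\documentclass[11pt,a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\uRB}{\mathbf u_{k+1}^{\mathrm{RB}}}
\newcommand{\EK}{\mathsf K}
\DeclareMathOperator{\dn}{dn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Zolotar\"ev Reduced Basis Method
in Fractional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Danczul and Hofreither proved that the reduced basis approximation of
    $L^{-s}\bb$, $0<s<1$, converges exponentially if the snapshots are
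    Zolotar\"ev points. Their argument identifies the scheme with a rational
    Krylov method and then combines the quasi-optimality of such methods,
    rational interpolation of the resolvent, and Zolotar\"ev's theorem.

    We give a direct proof which needs none of these results. It consists of
    testing the Galerkin equations and of one application of the maximum
    principle in a strip. The rate is unchanged, and the constant drops from
    $4$ to $1+\sqrt2$. The matrix $L$ is assumed to be positive definite and
    self-adjoint in the inner product used for the projection and for the
    error. The original proof needs self-adjointness as well, and we show that
    the estimate fails without it.
\end{abstract}

\section{Introduction}

After discretization in space, a spectral fractional diffusion problem asks for
a vector of the form $\bu = L^{-s}\bb$, where $s\in(0,1)$ and $L$ is a large
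matrix with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Reduced basis methods
\cite{DS1,DS2,BGZ} approximate this vector in a space spanned by the solutions
of a few shifted linear systems. Rational Krylov methods \cite{Guettel,BR,MR}
work with rational functions of $L$ having prescribed poles.

Danczul and Hofreither \cite{DH} observed that several methods of the first
class belong to the second. From this they derived their main convergence
result \cite[Theorem~6]{DH}: with $k$ shifts at the Zolotar\"ev points, the
reduced basis approximation proposed in \cite{DS2} satisfies
\begin{equation}
    \label{eq:DH}
    \norm{\bu-\uRB} \le 4C\lambda_1^{-s}e^{-C^*k}\norm{\bb}.
\end{equation}
The rate $C^*$ is an explicit function of $\lambda_1/\lambda_n$, and $C$ is the
constant in Crouzeix's inequality, which equals $1$ for self-adjoint $L$.

The proof of \eqref{eq:DH} writes $L^{-s}$ as an integral of resolvents and
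treats the integrand in three steps. First, the quasi-optimality theorem for
rational Krylov methods \cite[Theorem~4.10]{Guettel}, which rests on their
exactness for certain rational functions, leads to a scalar approximation
problem. Second, a rational interpolant of the resolvent is constructed and its
remainder is computed. Third, the remainder is bounded by quoting the solution
of Zolotar\"ev's minimal deviation problem \cite{Zolotarev}. This last bound is
the deepest ingredient. Its standard derivation determines the extremal value
through transformations of order $k$ of elliptic functions \cite{Akhiezer} and
then estimates an infinite product coming from theta functions; see
\cite[Section~3]{BT}. The same three steps appear in the earlier work of Massei
and Robol \cite{MR}, which builds on \cite{DKZ,Oseledets}, and in the later
unified analysis \cite{DHS}. Other routes are known for related statements.
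Faber rational functions bound the Zolotar\"ev numbers of more general sets
\cite{RTW}, and polynomial Krylov methods admit sharp near-optimality estimates
whose constants grow with $\lambda_n/\lambda_1$ \cite{CP}.

The purpose of this note is to prove \eqref{eq:DH} for self-adjoint $L$, with
$1+\sqrt2$ in place of $4C$, from two short observations.
\begin{itemize}
    \item Testing the Galerkin equation with the vectors that span the reduced
    space already gives the resolvent estimate, without the usual factor $2$.
    This replaces the first two steps.
    \item In the variable which defines them, the Zolotar\"ev points are the
    zeros of $\cos kx$. Dividing by $\cos kx$ and applying the maximum principle
    replaces the third step. No extremal problem has to be solved.
\end{itemize}
From the theory of elliptic functions we use only the basic periodicity and
symmetry properties of $\dn$, its behavior on the real line, and Landen's
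identity. The latter serves merely to match our rate with the formula for $C^*$
in \cite{DH}.

Both observations have precedents. The integral representation and the rational
function $\Theta$ below are taken from \cite{DS1,DH}. The variational structure
of each shifted problem is exploited under the integral sign in \cite{DS1} and,
for polynomial Krylov methods, in \cite{FGS}. Our resolvent estimate can be seen
as a dual form of C\'ea's lemma applied to the interpolant of
\cite{Oseledets,DKZ}, in which the interpolant no longer has to be constructed.
Division by $\cos kx$ is the classical device for estimating interpolation in
Chebyshev points (see, e.g., \cite{Trefethen}), and elliptic changes of
variables to a strip are used for matrix functions in \cite{HHT}. The
contribution here is that these tools suffice for the whole of \eqref{eq:DH},
including its exact rate and its constant.

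We fix the setting in Section~\ref{sec:prelim}. Section~\ref{sec:methods}
defines the two methods and, for completeness, proves their equivalence. The
convergence proof is given in Section~\ref{sec:analysis}.
Section~\ref{sec:example} shows that self-adjointness cannot be omitted.

\section{The discrete fractional diffusion problem}
\label{sec:prelim}

A Galerkin discretization of a self-adjoint elliptic operator with Dirichlet
boundary conditions produces symmetric positive definite stiffness and mass
matrices $K,M\in\mathbb R^{n\times n}$. With $L := M^{-1}K$ and a right-hand
side $\bb\in\mathbb R^n\setminus\{0\}$, the discrete solution of the fractional
problem of order $s\in(0,1)$ is
\[
    \bu := L^{-s}\bb.
\]
Let $\Lambda := [\lambda_1,\lambda_n]$ be the spectral interval of $L$. We
assume $\lambda_1<\lambda_n$, since otherwise $L$ is a multiple of the identity
and the methods below are exact.

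In Sections~\ref{sec:methods} and~\ref{sec:analysis},
$\ip{\mathbf x}{\mathbf y} = \mathbf y^TG\mathbf x$ is any inner product on
$\mathbb R^n$ in which $L$ is self-adjoint, and $\norm{\cdot}$ is its norm. The
choice $G=M$, which gives the $L_2$-norm, is always admissible. It is the one
made in \cite{DS1}, and the errors in the experiments of \cite{DH} are measured
in this norm. The Euclidean choice $G=I$ is admissible if $L$ is symmetric.

\begin{remark}
    In \cite{DH}, the estimate \eqref{eq:DH} is written in the Euclidean norm
    without an explicit symmetry assumption. However, its proof applies the
    quasi-optimality theorem with a real interval as a superset of the numerical
    range of $L$, and only self-adjoint matrices have a real numerical range.
    Our setting therefore contains every case which that proof covers. For
    nonsymmetric $L$, the Euclidean statement is false in general; see
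    Section~\ref{sec:example}.
\end{remark}

\section{Projection methods for fractional diffusion}
\label{sec:methods}

\subsection{The reduced basis method}

For $t\ge0$, let $\bw(t) := (tI+L)^{-1}\bb$, and put $\bw(\infty) := \bb$.
Pairwise distinct parameters $t_0,\dots,t_k\in[0,\infty]$, called
\emph{snapshots} in \cite{DH}, determine the reduced space
\[
    \mathcal V_{k+1} := \operatorname{span}\{\bw(t_0),\dots,\bw(t_k)\},
\]
whose dimension may be smaller than $k+1$. Let the columns of $V$ be an
orthonormal basis of this space and write $V^* := V^TG$, so that $V^*V=I$. The
projected matrix $L_{k+1} := V^*LV$ is symmetric and has its eigenvalues in
$\Lambda$. The reduced basis approximations of $\bw(t)$ and $\bu$ are
\begin{equation}
    \label{eq:rbm}
    \bw_{k+1}(t) := V(tI+L_{k+1})^{-1}V^*\bb,
    \qquad
    \uRB := VL_{k+1}^{-s}V^*\bb.
\end{equation}
They are linked by Euler's integral
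\begin{equation}
    \label{eq:euler}
    z^{-s} = \frac{\sin(\pi s)}{\pi}\int_0^\infty \frac{t^{-s}}{t+z}\,dt,
    \qquad z>0,
\end{equation}
the scalar case of Balakrishnan's formula. Applying it to the eigenvalues of $L$
and of $L_{k+1}$, we find
\begin{equation}
    \label{eq:error_integral}
    \bu-\uRB = \frac{\sin(\pi s)}{\pi}\int_0^\infty
    t^{-s}\bigl(\bw(t)-\bw_{k+1}(t)\bigr)\,dt.
\end{equation}

\subsection{The rational Krylov method}

Let $q_k(z) := \prod_{t_j\ne\infty}(z+t_j)$, and let $\mathcal P_k$ be the space
of real polynomials of degree at most $k$. The rational Krylov space with poles
$-t_0,\dots,-t_k$ is
\[
    \mathcal Q_{k+1} := \{r(L)\bb : r\in\mathcal P_k/q_k\}.
\]
Given an orthonormal basis $W$ of it, the rational Krylov approximation of
$f(L)\bb$ is $Wf(W^*LW)W^*\bb$. The following equivalence and the idea of its
proof are from \cite[Theorem~4]{DH}. It is not used in
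Section~\ref{sec:analysis}.

\begin{theorem}
    \label{thm:equivalence}
    For pairwise distinct $t_0,\dots,t_k\in[0,\infty]$ and every function $f$
    on $\Lambda$, we have $\mathcal V_{k+1}=\mathcal Q_{k+1}$ and
    $Vf(L_{k+1})V^*\bb = Wf(W^*LW)W^*\bb$.
\end{theorem}
\begin{proof}
    The $k+1$ functions $(z+t_j)^{-1}$, read as $1$ if $t_j=\infty$, are
    linearly independent and lie in the $(k+1)$-dimensional space
    $\mathcal P_k/q_k$. Hence they span it, and
    $\mathcal V_{k+1}=\mathcal Q_{k+1}$. Thus $W=VU$ with an orthogonal matrix
    $U$, and the second claim follows from
    $f(U^TL_{k+1}U)=U^Tf(L_{k+1})U$.
\end{proof}

\section{Convergence analysis}
\label{sec:analysis}

From now on, $t_0=\infty$ and $t_1,\dots,t_k\in(0,\infty)$ are pairwise
distinct. The error is governed by the rational function
\begin{equation}
    \label{eq:theta}
    \Theta(z) := \prod_{j=1}^k\frac{z-t_j}{z+t_j}
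    = 1+\sum_{j=1}^k\frac{c_j}{z+t_j}.
\end{equation}
The values of the residues $c_j\in\mathbb R$ will play no role. Each factor, and
hence $\Theta$ itself, has modulus at most $1$ on $[0,\infty)$ and modulus $1$
on $i\mathbb R\cup\{\infty\}$. Moreover, $\Theta(-z)=1/\Theta(z)$. We first
estimate the integrand in \eqref{eq:error_integral}.

\begin{lemma}
    \label{lem:galerkin}
    For every $t\ge0$,
    \[
        \norm{\bw(t)-\bw_{k+1}(t)} \le \frac{\norm{\Theta(L)\bb}}{t+\lambda_1}.
    \]
\end{lemma}
\begin{proof}
    Let $\be := \bw(t)-\bw_{k+1}(t)$. By \eqref{eq:rbm} we have
    $V^*(tI+L)\be=0$. Since $L$ is self-adjoint, this means that
    $\ip{(tI+L)\bv}{\be}=0$ for all $\bv\in\mathcal V_{k+1}$. The choices
    $\bv=\bw_{k+1}(t)$ and $\bv=\bw(t_j)$, $j=1,\dots,k$, give
    \[
        \ip{(tI+L)\be}{\be} = \ip{\bb}{\be} = (t_j-t)\ip{\bw(t_j)}{\be}.
    \]
    If $t$ is one of the $t_j$, it follows that $\be=0$. Otherwise, the partial
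    fractions in \eqref{eq:theta} yield
    \[
        \ip{\Theta(L)\bb}{\be}
        = \Bigl(1+\sum_{j=1}^k\frac{c_j}{t_j-t}\Bigr)\ip{\bb}{\be}
        = \Theta(-t)\ip{\bb}{\be},
    \]
    and therefore
    \[
        (t+\lambda_1)\norm{\be}^2 \le \ip{(tI+L)\be}{\be}
        = \Theta(t)\ip{\Theta(L)\bb}{\be}
        \le \norm{\Theta(L)\bb}\,\norm{\be}. \qedhere
    \]
\end{proof}

We now specify the snapshots. Let $\EK(\kappa)$ be the complete elliptic
integral of the first kind and $\dn(\cdot,\kappa)$ the Jacobi function, both
with modulus $\kappa\in(0,1)$, and write $\kappa' := \sqrt{1-\kappa^2}$. With
$\delta := \lambda_1/\lambda_n$, the scaled Zolotar\"ev points of \cite{DH} are
\begin{equation}
    \label{eq:zolo}
    t_j := \psi(x_j), \qquad
    \psi(x) := \lambda_n\dn\Bigl(\frac{\EK(\delta')}{\pi}\,x,\delta'\Bigr),
    \qquad
    x_j := \frac{2(k-j)+1}{2k}\,\pi,
\end{equation}
for $j=1,\dots,k$, and the rate in \eqref{eq:DH} is
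\begin{equation}
    \label{eq:rate}
    C^* := \frac{\pi\EK(\mu')}{4\EK(\mu)} = \frac{\pi\EK(\delta)}{\EK(\delta')},
    \qquad
    \mu := \Bigl(\frac{1-\sqrt\delta}{1+\sqrt\delta}\Bigr)^2.
\end{equation}
The two expressions for $C^*$ agree by Landen's identity (see, e.g.,
\cite[(3.4)]{BT}). It states that the substitution
$\kappa\mapsto(1-\kappa')/(1+\kappa')$ doubles the ratio
$\EK(\kappa')/\EK(\kappa)$, and two such steps map
$\delta'\mapsto(1-\delta)/(1+\delta)\mapsto\mu$.

In the variable $x$, the elementary properties of $\dn$ \cite[Chapter~16]{AS}
read as follows.
\begin{enumerate}
    \item[(a)] $\psi$ is an even elliptic function of order two with periods
    $2\pi$ and $4iC^*$. In particular, it takes each value exactly twice modulo
    these periods.
    \item[(b)] $\psi(x\pm2iC^*)=-\psi(x)$.
    \item[(c)] $\psi$ is real on $\mathbb R$ and decreases strictly from
    $\lambda_n$ to $\lambda_1$ on $[0,\pi]$.
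\end{enumerate}
Since $x_j\in(0,\pi)$, property (c) shows that the points \eqref{eq:zolo} are
positive and pairwise distinct.

\begin{lemma}
    \label{lem:strip}
    For $k\ge1$ and the points \eqref{eq:zolo},
    \[
        \norm{\Theta}_{L_\infty(\Lambda)} \le \frac{1}{\sinh(C^*k)}.
    \]
\end{lemma}
\begin{proof}
    Consider the meromorphic function
    \[
        F(x) := \frac{\Theta(\psi(x))}{\cos kx}
        \qquad\text{on the strip}\qquad
        S := \{x\in\mathbb C : |\operatorname{Im}x|\le C^*\}.
    \]
    As $\Theta(\infty)=1$, the numerator has poles only where $\psi(x)=-t_j$ for
    some $j$. By (a) and (b), these are the points $\pm x_j+2iC^*$ modulo the
    periods, and none of them lies in $S$. The zeros of the denominator are
    simple and lie at $\pm x_j+2\pi\mathbb Z$, where the numerator equals
    $\Theta(t_j)=0$. Hence $F$ is holomorphic on $S$.

    For $x\in\partial S$ we have $\bar x = x\pm2iC^*$, so that
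    $\overline{\psi(x)}=\psi(\bar x)=-\psi(x)$ by (c) and (b). Thus
    $\psi(x)\in i\mathbb R\cup\{\infty\}$ and $|\Theta(\psi(x))|=1$, while
    \[
        |\cos kx|^2 = \cos^2(k\operatorname{Re}x)+\sinh^2(C^*k).
    \]
    It follows that $|F|\le1/\sinh(C^*k)$ on $\partial S$. Being
    $2\pi$-periodic, $|F|$ attains its maximum on $S$, and the maximum principle
    extends the bound to all of $S$. For real $x$ we have
    $|\Theta(\psi(x))|\le|F(x)|$, and $\psi([0,\pi])=\Lambda$ by (c).
\end{proof}

The two lemmas combine to give \eqref{eq:DH} with a smaller constant.

\begin{theorem}
    \label{thm:main}
    Let $L$ be self-adjoint with respect to $\ip{\cdot}{\cdot}$, with extremal
    eigenvalues $0<\lambda_1<\lambda_n$. Let $k\ge0$, $t_0=\infty$,
    $t_1,\dots,t_k$ as in \eqref{eq:zolo}, and $C^*$ as in \eqref{eq:rate}.
    Then, for all $s\in(0,1)$,
    \[
        \norm{\bu-\uRB}
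        \le \frac{\lambda_1^{-s}\norm{\bb}}{\max\{1,\sinh(C^*k)\}}
        \le (1+\sqrt2)\,\lambda_1^{-s}e^{-C^*k}\norm{\bb}.
    \]
\end{theorem}
\begin{proof}
    Insert Lemma~\ref{lem:galerkin} into \eqref{eq:error_integral} and evaluate
    the integral by \eqref{eq:euler} with $z=\lambda_1$. Together with the
    spectral theorem, this gives
    \begin{equation}
        \label{eq:general}
        \norm{\bu-\uRB} \le \lambda_1^{-s}\norm{\Theta(L)\bb}
        \le \lambda_1^{-s}\norm{\Theta}_{L_\infty(\Lambda)}\norm{\bb}.
    \end{equation}
    The first inequality of the theorem now follows from Lemma~\ref{lem:strip}
    and from $|\Theta|\le1$ on $\Lambda$. The second one holds because
    $e^a=\sinh a+\sqrt{1+\sinh^2a}\le(1+\sqrt2)\max\{1,\sinh a\}$ for $a\ge0$.
\end{proof}

\begin{remark}
    Lemma~\ref{lem:strip} is weaker, by the factor $(1-e^{-2C^*k})^{-1}$, than
    the classical bound $\norm{\Theta}_{L_\infty(\Lambda)}\le2e^{-C^*k}$ for the
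    points \eqref{eq:zolo}; see \cite[Theorem~3]{DHS} and \cite{BT}. The factor
    $2$ saved in Lemma~\ref{lem:galerkin} more than makes up for this. If one is
    willing to quote the classical bound, then \eqref{eq:general} lowers the
    constant $1+\sqrt2$ further to $2$.
\end{remark}

\begin{remark}
    Only the positivity of the weight in \eqref{eq:euler} was used. If
    $f(z)=\int_{[0,\infty)}(t+z)^{-1}\,d\nu(t)$ with a positive measure $\nu$
    and $f(\lambda_1)<\infty$, the same proof bounds
    $\norm{f(L)\bb-Vf(L_{k+1})V^*\bb}$ as in Theorem~\ref{thm:main}, with
    $f(\lambda_1)$ in place of $\lambda_1^{-s}$.
\end{remark}

\section{The role of the inner product}
\label{sec:example}

We close by showing that, for nonsymmetric $L=M^{-1}K$, the estimate
\eqref{eq:DH} does not hold in the Euclidean norm with any absolute constant
$C$. Fix $s\in(0,1)$ and $k=1$, and for $\varepsilon>0$ let
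\[
    L_\varepsilon :=
    \begin{pmatrix} 1&0&0\\ 1&1+\varepsilon&0\\ 0&1&1+2\varepsilon \end{pmatrix},
    \qquad
    \bb := \begin{pmatrix}1\\0\\0\end{pmatrix}.
\]
The eigenvalues are distinct, so $L_\varepsilon=XDX^{-1}$ with a real matrix $X$
and $D=\operatorname{diag}(1,1+\varepsilon,1+2\varepsilon)$. Hence
$L_\varepsilon=M^{-1}K$ with the symmetric positive definite matrices
$M=X^{-T}X^{-1}$ and $K=X^{-T}DX^{-1}$. These matrices do occur in a Galerkin
discretization of $-d^2/dx^2$ on a sufficiently long interval: three normalized
hat functions with disjoint supports of suitable widths have mass matrix $I$ and
stiffness matrix $D$, and it remains to change the basis by $X^{-1}$.

As $\varepsilon\to0$, the snapshot $t_1\in[1,1+2\varepsilon]$ tends to $1$. By
continuity of the holomorphic functional calculus,
\[
    \bw(t_1)\to\bigl(\tfrac12,-\tfrac14,\tfrac18\bigr)^T,
    \qquad
    L_\varepsilon^{-s}\bb\to\bigl(1,-s,\tfrac12s(s+1)\bigr)^T.
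\]
Thus $\mathcal V_2=\operatorname{span}\{\bb,\bw(t_1)\}$ tends to the plane
$\{\mathbf y : y_2+2y_3=0\}$, and the Euclidean distance from
$L_\varepsilon^{-s}\bb$ to $\mathcal V_2$ tends to $s^2/\sqrt5>0$. On the other
hand, $\delta\to1$, so $C^*\to\infty$ by \eqref{eq:rate}, and the right-hand
side of \eqref{eq:DH} tends to zero. For small $\varepsilon$, no vector in
$\mathcal V_2$ satisfies the estimate, however it is extracted.

A Euclidean bound must therefore involve more than the spectrum of $L$. One such
bound follows from Theorem~\ref{thm:main} with $G=M$. By equivalence of norms,
the approximation built from an $M$-orthonormal basis satisfies the estimates of
that theorem in the Euclidean norm with the additional factor
$\operatorname{cond}_2(M)^{1/2}$.

\begin{thebibliography}{99}

\bibitem{AS}
M.~Abramowitz and I.~A. Stegun.
\emph{Handbook of Mathematical Functions}.
National Bureau of Standards, 1964.

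\bibitem{Akhiezer}
N.~I. Akhiezer.
\emph{Elements of the Theory of Elliptic Functions}.
American Mathematical Society, 1990.

\bibitem{BR}
B.~Beckermann and L.~Reichel.
Error estimates and evaluation of matrix functions via the Faber transform.
\emph{SIAM J. Numer. Anal.}, 47:3849--3883, 2009.

\bibitem{BT}
B.~Beckermann and A.~Townsend.
On the singular values of matrices with displacement structure.
\emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
Numbering as in arXiv:1609.09494.

\bibitem{BGZ}
A.~Bonito, D.~Guignard, and A.~R. Zhang.
Reduced basis approximations of the solutions to spectral fractional diffusion
problems. arXiv:1905.01754, 2019.

\bibitem{CP}
T.~Chen and D.~Persson.
Optimal near-optimality bounds for the Lanczos method for matrix functions.
arXiv:2608.07160, 2026.

\bibitem{DH}
T.~Danczul and C.~Hofreither.
On rational Krylov and reduced basis methods for fractional diffusion.
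arXiv:2102.13540, 2021.

\bibitem{DHS}
T.~Danczul, C.~Hofreither, and J.~Sch\"oberl.
A unified rational Krylov method for elliptic and parabolic fractional diffusion
problems. arXiv:2103.13068, 2021.

\bibitem{DS1}
T.~Danczul and J.~Sch\"oberl.
A reduced basis method for fractional diffusion operators I.
arXiv:1904.05599, 2019.

\bibitem{DS2}
T.~Danczul and J.~Sch\"oberl.
A reduced basis method for fractional diffusion operators II.
arXiv:2005.03574, 2020.

\bibitem{DKZ}
V.~Druskin, L.~Knizhnerman, and M.~Zaslavsky.
Solution of large scale evolutionary problems using rational Krylov subspaces
with optimized shifts.
\emph{SIAM J. Sci. Comput.}, 31:3760--3780, 2009.

\bibitem{FGS}
A.~Frommer, S.~G\"uttel, and M.~Schweitzer.
Convergence of restarted Krylov subspace methods for Stieltjes functions of
matrices.
\emph{SIAM J. Matrix Anal. Appl.}, 35:1602--1624, 2014.

\bibitem{Guettel}
S.~G\"uttel.
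\emph{Rational Krylov Methods for Operator Functions}.
PhD thesis, TU Bergakademie Freiberg, 2010.

\bibitem{HHT}
N.~Hale, N.~J. Higham, and L.~N. Trefethen.
Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour
integrals.
\emph{SIAM J. Numer. Anal.}, 46:2505--2523, 2008.

\bibitem{MR}
S.~Massei and L.~Robol.
Rational Krylov for Stieltjes matrix functions: convergence and pole selection.
arXiv:1908.02032, 2019.

\bibitem{Oseledets}
I.~V. Oseledets.
Lower bounds for separable approximations of the Hilbert kernel.
\emph{Sb. Math.}, 198:425--432, 2007.

\bibitem{RTW}
D.~Rubin, A.~Townsend, and H.~Wilber.
Bounding Zolotarev numbers using Faber rational functions.
arXiv:1911.11882, 2019.

\bibitem{Trefethen}
L.~N. Trefethen.
\emph{Approximation Theory and Approximation Practice}.
SIAM, 2013.

\bibitem{Zolotarev}
E.~I. Zolotar\"ev.
Application of elliptic functions to questions of functions deviating least and
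most from zero (in Russian).
\emph{Zap. Imp. Akad. Nauk St. Petersburg}, 30, 1877.

\end{thebibliography}

\end{document}
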